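\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathrsfs,amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Len}{\mathscr{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}^1}
\newcommand{\M}{\mathcal{M}_c}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A short proof of consistency for length-constrained generalized
empirical principal curves under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g:[0,1]\to\R^d$ be an unknown rectifiable curve, observed through
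$$X_i^n=g(U_i^n)+\e_i^n,\quad i=1,\dots,n,$$
where the $U_i^n$ are independent and the noise vanishes on average as $n$
grows. Delattre and Fischer estimate the image of $g$ by a generalized
empirical principal curve whose length is selected from the data, and show
that this estimator is consistent in Hausdorff distance.

We give a short and elementary proof of their theorem, for the same estimator
and under the same assumptions. Its only geometric input is that an
$L$-Lipschitz map multiplies one-dimensional Hausdorff measure by at most $L$.
The Cauchy--Crofton formula, Vitali's covering theorem and Skorokhod's
representation theorem are no longer needed.
\end{abstract}

\section{Introduction}

\subsection{Preliminary picture of the result}

Suppose that the data are noisy points of a curve $g:[0,1]\to\R^d$,
\begin{equation}\label{eq:mod}
X_i^n=g(U_i^n)+\e_i^n,\quad i=1,\dots,n.
\end{equation}
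The curve has constant speed, and its length is the Hausdorff measure of its
image. The unobserved times $U_i^n$ are independent, and their laws dominate a
fixed multiple of Lebesgue measure. The length of $g$ and the size of the noise
are both unknown.

For each $L$ in a grid, \citet{DF19} fit to the data a best curve of length at
most $L$. They then select $L$ by means of a penalty, which is small when the
parameters of the projected data points are spread over $[0,1]$ as the $U_i^n$
are required to be. Their theorem says that the image of the selected curve
converges in probability to $\Im g$ when the noise vanishes. The purpose of
this paper is to prove that theorem more simply.

\subsection{Related work}

Curves and manifolds are usually estimated under a lower bound on the reach and
a specific noise model, which makes rates of convergence available; see for
instance \citet{GPVW} and \citet{AL}. In the theorem considered here, the curve
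may have corners and crossings, and the noise may be unbounded.

Principal curves go back to \citet{HS}, and their length-constrained version to
\citet{KKLZ}. The minimizers are studied by \citet{DF20} and, with a length
penalty, by \citet{LS}. \citet{WAKKS} use compactness to prove that
length-penalized principal curves in a compact metric space are stable and
recover an injective curve. Their estimator is different, and their result does
not cover the selection rule above.

The closest work is the original proof of \citet{DF19}, which is the only one
we know. Its geometric part uses the Cauchy--Crofton formula, Vitali's covering
theorem and a measurability lemma to show that almost every point of $\Im g$ is
visited once. From this, it characterizes the images under $g$ of the admissible
sampling laws. That part could also be based on the area formula
\citep[Theorem 3.2.5]{Fed}, which is itself a substantial theorem. The
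probabilistic part establishes tightness of random curves and random measures,
and identifies their limits through Skorokhod representations. The whole
argument takes twenty lemmas.

\subsection{Simplification of the argument}

We keep the two-step plan of \citet{DF19}: first show that the selection
criterion is small at a length close to that of $g$, then identify the limit
points of the selected curves. The idea of carrying the lower bound on the
sampling law from one parametrization to another is also theirs. We make two
changes.

The main one is that this transfer does not require counting preimages, or
identifying any measure on $\Im g$. It follows from one covering inequality
(Lemma~\ref{lem:cover}). That lemma asks only that the second curve be
Lipschitz, so the image, length and speed of the limit curve in the first step
never have to be determined.

The other is that randomness is removed at the start, by a law of large numbers
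in which no fitted curve appears (Lemma~\ref{lem:lln}). One deterministic
compactness statement (Lemma~\ref{lem:limit}) then serves for both steps.

\subsection{Organization of the paper}

Section~\ref{sec:not} fixes the notation and the model, and
Section~\ref{sec:res} states the theorem. The covering lemma is proved in
Section~\ref{sec:cover}, and the theorem in Section~\ref{sec:proof}.
Appendix~\ref{sec:app} checks two routine facts about the setting.

\section{Definitions and notation}\label{sec:not}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $d(x,A)$ for the distance from a
point to a set, and $d_H$ for the Hausdorff distance. A curve is a continuous
map $f:[0,1]\to\R^d$. Its image is $\Im f$, its length is $\Len(f)$, and
$\|f\|_\infty=\max_t|f(t)|$. We take $\N=\{0,1,2,\dots\}$.

Let $\lambda$ be Lebesgue measure on $[0,1]$ and $\Hs$ the one-dimensional
Hausdorff measure on $\R^d$. We use only that $\Hs$ is monotone and
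subadditive, and that
\begin{equation}\label{eq:lip}
\Hs(f(A))\le L\lambda(A)
\end{equation}
for every $L$-Lipschitz curve $f$ and every Borel set $A\subset[0,1]$. To get
\eqref{eq:lip}, cover $A$ by short intervals $I$ and note that
$\operatorname{diam}f(I)\le L\lambda(I)$.

Let $\PP$ be the set of Borel probability measures on $[0,1]$, and let $\D$ be
any metric on $\PP$ inducing weak convergence. The space $(\PP,\D)$ is compact.
The image of $\nu\in\PP$ under a curve $f$ is written $\nu\circ f^{-1}$.

\subsection{Description of the model}

Fix $c\in(0,1]$ and put $\M=\{\mu\in\PP:\mu\ge c\lambda\}$. This set is convex
and closed, since it is defined by the inequalities
$\int h\,d\mu\ge c\int h\,d\lambda$ for continuous $h\ge0$. Hence the distance
$\D(\cdot,\M)$ is a continuous function on $\PP$ which vanishes exactly on $\M$.

In Model \eqref{eq:mod}, for each $n$, the variables $U_1^n,\dots,U_n^n$ are
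independent and their laws, which may differ, belong to $\M$. The $\e_i^n$ may
depend on each other and on the $U_i^n$.

The loss $V:\R_+\to\R_+$ is strictly increasing, lower semi-continuous, and
continuous at $0$, with $V(0)=0$. For some constant $C$, it satisfies
\begin{equation}\label{eq:V}
V(x+y)\le C\big(V(x)+V(y)\big),\quad x,y\ge0.
\end{equation}
For a curve $f$ and $L\ge0$, define
$$\Delta_n(f)=\frac1n\sum_{i=1}^nV\big(d(X_i^n,\Im f)\big),\qquad
G_n(L)=\min_{\Len(f)\le L}\Delta_n(f),$$
and $\Lambda_n=\inf\{L\ge0:G_n(L)=0\}$. The function $G_n$ is nonincreasing.
Let $\hat f_{n,L}$ be any $L$-Lipschitz curve attaining $G_n(L)$ (see
Appendix~\ref{app:exist}).

The projection index of $x\in\R^d$ on $f$, written $T(f,x)$, is the largest
$t\in[0,1]$ with $|x-f(t)|=d(x,\Im f)$. The selection criterion is
$$J_n(L)=L^2\,\D(\nu_{n,L},\M)+G_n(L),\quad\text{where}\quad
\nu_{n,L}=\frac1n\sum_{i=1}^n\delta_{T(\hat f_{n,L},X_i^n)}.$$
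As in \citet{DF19}, minimizers are understood to be chosen measurably. Finally,
the size of the noise is measured by
$$\eta_n=\frac1n\sum_{i=1}^nV(|\e_i^n|).$$

\section{Main result}\label{sec:res}

The statement below is Theorem 3.1 of \citet{DF19}.

\begin{theo}\label{theo:main}
In Model \eqref{eq:mod}, suppose that the curve $g$ satisfies
$$\Hs(\Im g)=\Len(g)\le\Lambda<\infty,\qquad |g'(t)|=\Len(g)\ \text{ for a.e. }t,$$
and that $\eta_n\to0$ in probability. Let $(a_n)$ be positive numbers tending
to $0$, and let $\hat L_n$ minimize $J_n$ over the grid
$a_n\N\cap[0,\Lambda_n\wedge\Lambda]$. Then
$$d_H\big(\Im\hat f_{n,\hat L_n},\Im g\big)\to0\quad\text{in probability.}$$
\end{theo}

From now on, $\ell=\Len(g)$; the case $\ell=0$ is allowed. The assumption on the
speed is used only to know that $g$ is $\ell$-Lipschitz
(Appendix~\ref{app:lip}).

The proof also settles three details that the original argument passes over.
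That argument compares $\hat L_n$ with $a_n\lfloor\ell/a_n\rfloor$. First, this
length may exceed $\Lambda_n$, and then it is not in the grid. Second, it may be
smaller than $\ell$, and then $g$ is not an admissible competitor, although
Lemma 5.1 of \citet{DF19} uses it as one. Both points are handled in
Proposition~\ref{pro:J}. Third, Lemma 5.2 of that paper uses
$\frac1n\sum_i|\e_i^n|^2\to0$, which does not follow from $\eta_n\to0$ for a
general loss $V$. Here only $\eta_n\to0$ is used.

\section{Covering inequality and transfer of the class
\texorpdfstring{$\M$}{Mc}}\label{sec:cover}

The next lemma is all the geometry we need. It adapts the familiar trick of
passing to complements, by which a $1$-Lipschitz surjection between sets of
equal finite Hausdorff measure is seen to preserve that measure.

\begin{lem}\label{lem:cover}
Let $f$ and $g$ be $\ell$-Lipschitz curves, with $\Hs(\Im g)=\ell>0$. If
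$\mu\in\M$ and $\nu\in\PP$ satisfy $\nu\circ f^{-1}=\mu\circ g^{-1}$, then
$\nu\in\M$.
\end{lem}

\begin{proof}
Let $O$ be open in $[0,1]$. The set $K=f([0,1]\setminus O)$ is compact, so
$W=\{u:g(u)\notin K\}$ is open. Since $\Im g\subset K\cup g(W)$, inequality
\eqref{eq:lip} gives
$$\ell=\Hs(\Im g)\le\ell\big(1-\lambda(O)\big)+\ell\lambda(W),$$
that is, $\lambda(W)\ge\lambda(O)$. As $f(t)\notin K$ forces $t\in O$,
$$\nu(O)\ge\nu\{t:f(t)\notin K\}=\mu(W)\ge c\lambda(W)\ge c\lambda(O).$$
By outer regularity of $\nu$, the bound extends from open sets to Borel sets.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof}

We begin by removing the randomness. Let
$\mu_n=\frac1n\sum_{i=1}^n\delta_{U_i^n}$.

\begin{lem}\label{lem:lln}
Every subsequence of the integers has a further subsequence along which, for
some $\mu\in\M$, almost surely,
\begin{equation}\label{eq:good}
\eta_n\to0\quad\text{and}\quad\mu_n\to\mu\ \text{ weakly}.
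\end{equation}
\end{lem}

\begin{proof}
Let $\bar\mu_n$ be the average of the laws of $U_1^n,\dots,U_n^n$. It lies in
the compact convex set $\M$, so after an extraction $\bar\mu_n\to\mu\in\M$. Put
$$S_n=\sum_{k\ge1}2^{-k}\Big|\int u^k\,d\mu_n(u)-\int u^k\,d\bar\mu_n(u)\Big|.$$
Each difference is centered and, by independence, has variance at most $1/n$.
Thus $E[S_n]\le n^{-1/2}$, and $\eta_n+S_n\to0$ in probability. After another
extraction, this convergence is almost sure. All moments of $\mu_n$ then tend
to those of $\mu$, which gives \eqref{eq:good} by the Weierstrass approximation
theorem.
\end{proof}

A sequence of random variables tends to $0$ in probability if every subsequence
has a further subsequence tending to $0$ almost surely. It is therefore enough
to \emph{fix a subsequence and an outcome for which \eqref{eq:good} holds}, and
to prove that $d_H(\Im\hat f_{n,\hat L_n},\Im g)\to0$ along this subsequence.
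In the rest of the proof, $n$ runs through it and nothing is random.

\begin{lem}\label{lem:limit}
Let $L_n\in[0,\Lambda]$ satisfy $G_n(L_n)\to0$. Every subsequence has a further
subsequence along which $L_n$ tends to a number $L$, $\hat f_{n,L_n}$ tends
uniformly to an $L$-Lipschitz curve $f$, and $\nu_{n,L_n}$ tends weakly to some
$\nu\in\PP$, with
$$\nu\circ f^{-1}=\mu\circ g^{-1}\qquad\text{and}\qquad
J_n(L_n)\to L^2\,\D(\nu,\M).$$
\end{lem}

\begin{proof}
Write $f_n=\hat f_{n,L_n}$ and
$$r_i^n=\big|f_n(T(f_n,X_i^n))-g(U_i^n)\big|\le d(X_i^n,\Im f_n)+|\e_i^n|.$$
For $\rho>0$, let $p_n(\rho)$ be the proportion of indices $i$ with
$r_i^n>2\rho$. For such an index, one of the two terms on the right exceeds
$\rho$. Since $V$ is increasing and $V(\rho)>0$,
$$p_n(\rho)\le\frac{G_n(L_n)+\eta_n}{V(\rho)}\to0.$$
In particular, for large $n$, some $r_i^n$ is at most $2$, so the
$\Lambda$-Lipschitz curve $f_n$ stays within distance $2+\Lambda$ of $\Im g$.
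The Arzel\`a--Ascoli theorem and the compactness of $[0,\Lambda]\times\PP$ now
provide the limits $L$, $f$ and $\nu$. The curve $f$ is $L$-Lipschitz, and
$J_n(L_n)\to L^2\D(\nu,\M)$ by continuity of $\D(\cdot,\M)$.

If $h:\R^d\to[0,1]$ is $1$-Lipschitz, comparing the two averages term by term
gives
$$\Big|\int h\circ f\,d\nu_{n,L_n}-\int h\circ g\,d\mu_n\Big|
\le\|f-f_n\|_\infty+2\rho+p_n(\rho).$$
Letting $n\to\infty$ and then $\rho\to0$, we get
$\int h\circ f\,d\nu=\int h\circ g\,d\mu$. Such functions $h$ determine
probability measures on $\R^d$, so $\nu\circ f^{-1}=\mu\circ g^{-1}$.
\end{proof}

\subsection{Step 1}

We show that the minimum of the criterion over the grid tends to $0$.

\begin{pro}\label{pro:J}
We have $J_n(\hat L_n)\to0$.
\end{pro}

\begin{proof}
Let $L_n^*=a_n\lfloor(\ell\wedge\Lambda_n)/a_n\rfloor$. Since $\ell\le\Lambda$,
this length is in the grid, so it suffices to prove that $J_n(L_n^*)\to0$.

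The length $L_n^+=L_n^*+a_n$ is strictly larger than $\Lambda_n$ or than
$\ell$. In the first case $G_n(L_n^+)=0$, and in the second
$G_n(L_n^+)\le\Delta_n(g)\le\eta_n$. Now shrink $\hat f_{n,L_n^+}$ by the
homothety of ratio $L_n^*/L_n^+$ centered at its starting point. (A similar
rescaling is used by \citet{DF20} to prove that the optimal quadratic risk is
continuous in $L$.) The new curve has length at most $L_n^*$, and each point has
moved by at most $(1-L_n^*/L_n^+)L_n^+=a_n$. By \eqref{eq:V},
$$G_n(L_n^*)\le C\big(G_n(L_n^+)+V(a_n)\big)\le C\big(\eta_n+V(a_n)\big)\to0.$$

So Lemma~\ref{lem:limit} applies to $(L_n^*)$. Every subsequence has a further
one along which $J_n(L_n^*)\to L^2\D(\nu,\M)$, where $L\le\ell$ and
$\nu\circ f^{-1}=\mu\circ g^{-1}$ for some $\ell$-Lipschitz curve $f$. If
$\ell=0$, then $L=0$. If $\ell>0$, then $\nu\in\M$ by Lemma~\ref{lem:cover}.
The limit is $0$ in both cases, and hence $J_n(L_n^*)\to0$.
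\end{proof}

\subsection{Step 2}

Since $G_n(\hat L_n)\le J_n(\hat L_n)\to0$, Lemma~\ref{lem:limit} applies to
$(\hat L_n)$ as well. Every subsequence has a further one along which
$\hat L_n\to L$ and $\hat f_{n,\hat L_n}$ tends uniformly to an $L$-Lipschitz
curve $f$, where, for some $\nu\in\PP$,
$$\nu\circ f^{-1}=\mu\circ g^{-1}\qquad\text{and}\qquad L^2\,\D(\nu,\M)=0.$$

The second equality says that $L=0$ or $\nu\in\M$. In both cases, the support of
$\nu\circ f^{-1}$ is the compact set $\Im f$. Indeed, if $L=0$, then $f$ is
constant. If $\nu\in\M$, then every open set meeting $\Im f$ has a nonempty open
preimage, whose $\nu$-measure is positive. For the same reason, the support of
$\mu\circ g^{-1}$ is $\Im g$. The two measures are equal, so $\Im f=\Im g$ and
$$d_H\big(\Im\hat f_{n,\hat L_n},\Im g\big)\le\|\hat f_{n,\hat L_n}-f\|_\infty\to0$$
along the extracted subsequence. As we started from an arbitrary subsequence,
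the left-hand side tends to $0$ without extraction. This proves
Theorem~\ref{theo:main}.\qed

\begin{rem}
The two complements stated by \citet{DF19} follow too. In Step 2,
$\ell=\Hs(\Im f)\le L$ by \eqref{eq:lip}, whence $P(\hat L_n\le\ell-\e)\to0$
for every $\e>0$. If $g$ is closed and $G_n$, $\hat f_{n,L}$, $\Lambda_n$ are
defined with closed curves, the proof is unchanged, because a homothety
preserves closedness.
\end{rem}

\appendix
\section{Appendix}\label{sec:app}

\subsection{Existence of empirical minimizers}\label{app:exist}

A curve of length at most $L$ has the same image as some $L$-Lipschitz curve.
Projecting the latter onto the convex hull of the data keeps it $L$-Lipschitz
and does not increase its distance to any $X_i^n$. We may therefore minimize
$\Delta_n$ over the $L$-Lipschitz curves with values in this hull. They form a
compact set for $\|\cdot\|_\infty$. On it, $\Delta_n$ is lower semi-continuous,
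because $V$ is and $f\mapsto d(x,\Im f)$ is continuous. So the minimum is
attained.

\subsection{Lipschitz property of \texorpdfstring{$g$}{g}}\label{app:lip}

Let $s(t)$ be the length of $g$ on $[0,t]$, so that $|g(b)-g(a)|\le s(b)-s(a)$
for $a\le b$. The nondecreasing function $s$ is differentiable almost
everywhere, with $s'\ge|g'|=\ell$, and
$s(b)-s(a)\ge\int_a^bs'\ge\ell(b-a)$. Apply this to $[0,t]$ and to $[t,1]$.
Since $s(0)=0$ and $s(1)=\ell$, we get $s(t)=\ell t$, so $g$ is
$\ell$-Lipschitz.

\end{document}
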